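# Event-Triggered Consensus of Neutrally Stable Linear Agents on Balanced Switching Topologies: Sharp Rates Without Uniform Joint Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the event-triggered consensus protocol of Cheng, Wang, and Li for $N$ identical, stabilizable, neutrally stable linear agents. Their theorem requires undirected graphs, a dwell time, and joint connectivity over intervals of bounded length. We allow balanced digraphs and intervals of any length. Up to a summable triggering term, the same protocol contracts a quadratic measure of disagreement over every interval in which the union graph is connected and every link activation lasts at least $\tau\le1$. For a fixed gain, the relative decrease is at least of order $\tau^{2r+1}/N^2$, where $r+1$ is the controllability index of the undamped modes. This order is optimal in the worst case for every such agent model with undamped modes. If links have a minimum up-time, consensus is reached from all initial times and states exactly when the recurring links form a connected graph. For undirected graphs with known bounds on up-times and local degrees, a modified rule also gives a uniform positive time between broadcasts.

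## I. Introduction

Event-triggered control lets networked agents transmit only when their last message has become too inaccurate. It is most useful where communication is scarce, and in such networks links often disappear for long and unpredictable periods. It is therefore natural to ask how little connectivity an event-based protocol needs, and how much progress it makes each time the network is jointly connected.

For neutrally stable agents with continuous communication, Tuna [2] gave a synchronizing gain that is independent of the graph, and Su and Huang [3] treated jointly connected undirected graphs. Cheng, Wang, and Li [1, Theorem 1] obtained a fully distributed event-triggered counterpart. Later work covers weakly unstable agents with continuous communication [4], event-based observers on jointly connected digraphs [5], and positive minimum inter-event times for linear agents on fixed graphs [6]. Designable inter-event times for integrators appear in [7].

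Joint connectivity in this literature means that the union graph is connected over successive intervals of bounded length. For integrators with reciprocal interactions, that bound is unnecessary [8], [9]. Meng et al. [10] proved a result of the same kind for coupled non-expansive systems on undirected graphs, and qualitative convergence under unrestricted switching is also known for products of paracontractions [11]. The closest quantitative result is that of Nedić, Olshevsky, Ozdaglar, and Tsitsiklis [12]. They show that discrete-time averaging with positive weights at least $\eta$ removes a fraction $\eta/(2N^2)$ of the variance in each connectivity interval.

The proof in [12] uses the fact that an isolated group of agents stays in its convex hull. This fails for oscillators coupled through part of their state, even in rotating coordinates, and sampling errors can also destroy it. The proof in [1] relies on a bounded number of switches in each interval. To our knowledge, neither the exact connectivity condition nor the sharp rate has been determined for the protocol of [1].

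The contributions of this paper concern stabilizable, neutrally stable agents on balanced digraphs. First, we prove a contraction estimate that is independent of the length of a connectivity interval, the number of switches in it, and the degrees. It contains [1, Theorem 1] and strengthens its conclusion to exponential convergence. Second, under a minimum link up-time, we obtain a necessary and sufficient connectivity condition. For undirected graphs with known bounds on up-times and local degrees, we attain this condition with a uniform minimum time between broadcasts. Third, we show that the dependence of the estimate on $N$ and on the up-time is optimal. Unstable agents and unbalanced digraphs, which [4] and [5] treat with other controllers, are not covered.

Section II proves the consensus results, and Section III proves their sharpness. Section IV gives two examples, and Section V concludes.

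## II. Event-Based State Consensus Without Uniform Joint Connectivity

### A. Problem Formulation

Consider $N\ge2$ agents
$$\dot x_i=Ax_i+Bu_i,\qquad x_i\in\mathbf R^n,\quad i=1,\dots,N.\tag{1}$$

**Assumption 1.** $(A,B)$ is stabilizable, and $A$ is neutrally stable, that is, $\sup_{t\ge0}\|e^{At}\|<\infty$.

Throughout, we exclude the trivial case of Hurwitz $A$, where zero input suffices. As in [1], [2], choose an invertible matrix $\begin{bmatrix}E\\F\end{bmatrix}$ with $EA=XE$ and $FA=YF$, where $X\in\mathbf R^{n_1\times n_1}$ is skew-symmetric and $Y$ is Hurwitz. Set $H=EB$ and $G=-H^TE$. The pair $(X,H)$ is controllable. Let $r\ge0$ be the least integer with
$$\operatorname{rank}[H,\ XH,\ \dots,\ X^rH]=n_1 .$$

Write $a_{ij}(t)=1$ if agent $i$ receives from agent $j\ne i$ at time $t$, and $a_{ij}(t)=0$ otherwise. These functions are right-continuous and have finitely many switches in bounded intervals. Paths, components, and connectivity always refer to the graph with directions ignored.

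**Assumption 2.** The graph is balanced: $d_i(t):=\sum_ja_{ij}(t)=\sum_ja_{ji}(t)$ for all $i$ and $t$.

**Definition 1.** Let $0<\tau\le1$. A bounded interval $J=[t_a,t_b)$ is a *$\tau$-window* if the union graph over $J$ is connected and each set $\{t\in J:a_{ij}(t)=1\}$ is a possibly empty union of intervals of length at least $\tau$.

A window may be arbitrarily long, and different links may switch arbitrarily close together. The connectivity intervals of [1], with dwell time $\tau$, are $\min\{\tau,1\}$-windows.

Agent $i$ broadcasts its state at instants $0=t_0^i<t_1^i<\cdots$. On $[t_k^i,t_{k+1}^i)$, put $\tilde x_i=e^{A(t-t_k^i)}x_i(t_k^i)$ and $e_i=\tilde x_i-x_i$. The controller and triggering function of [1] are
$$u_i=cG\sum_ja_{ij}(\tilde x_i-\tilde x_j),\tag{2}$$
$$f_i=4d_i\|G\|^2\|e_i\|^2-\delta q_i-\mu e^{-\nu t},\qquad q_i=\sum_ja_{ij}\|G(\tilde x_i-\tilde x_j)\|^2 .\tag{3}$$
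We allow any $c>0$, $0<\delta<1$, $\mu\ge0$, and $\nu>0$. The triggering rule of [1], in which $\mu>0$, is
$$t_{k+1}^i=\inf\{t>t_k^i:\ f_i(t)\ge0\text{ or a link to or from }i\text{ switches at }t\}.\tag{4}$$

To treat other rules as well, define the local clock
$$s_i(t)=c\|H\|^2\int_{t_k^i}^td_i(s)\,ds,\qquad t\in[t_k^i,t_{k+1}^i).$$

**Definition 2.** The event instants are *admissible* if they have no finite accumulation point and, for every $i$ and almost every $t$, either $f_i(t)\le0$ or $s_i(t)\le\delta$.

Theorem 2 shows that (4) produces admissible instants. With bars denoting averages over the agents, we measure disagreement by
$$V=\sum_i\|z_i-\bar z\|^2,\qquad z_i=Ex_i .$$
The letter $C$ denotes positive constants that depend only on $(X,H)$ and $\delta$.

### B. Event-Based Consensus Conditions

The first two lemmas are classical.

**Lemma 1** (Maximal inequality [13, Theorem 7.4]). Let $\mathsf m$ be a finite positive Borel measure on $\mathbf R$, and let $\alpha>0$. The set of $x$ such that $\mathsf m((x-\rho,x+\rho))>\alpha\rho$ for some $\rho>0$ has Lebesgue measure at most $6\mathsf m(\mathbf R)/\alpha$.

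**Lemma 2** (cf. [14]). For every interval $I$ of length $\tau\le1$ and every $w\in\mathbf R^{n_1}$,
$$\tau^{2r+1}\|w\|^2\le C\int_I\|H^Te^{Xs}w\|^2ds .$$

*Proof.* Since $e^{Xs}$ is orthogonal, we may take $I=[0,\tau]$. For $s\in[0,1]$,
$$H^Te^{X\tau s}w=\sum_{j=0}^r\frac{\tau^jH^TX^jw}{j!}s^j+O(\tau^{r+1}\|w\|).$$
By the rank condition and the equivalence of norms on polynomials of degree at most $r$, the sum has $L^2(0,1)$ norm at least $\tau^r\|w\|/C$. This proves the claim for $\tau$ below some $\tau_0>0$. Monotonicity of the integral covers $\tau_0\le\tau\le1$. ∎

The next lemma adds clock-weighted sampling errors to $V$. This device comes from [15], [7], and the use of balance follows [16]. Let $\theta=\delta^{1/3}$, $\beta=(1-\theta)/3$, and
$$\omega(s)=\frac{\theta^2}{\theta^2-\delta+s}\quad(0\le s\le\delta),\qquad\omega(s)=1\quad(s>\delta).$$
Then $1\le\omega\le1/(1-\theta)$, and $\omega'=-\omega^2/\theta^2$ on $(0,\delta)$. With $\eta_i=Ee_i$, define
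$$p_i=d_i\|H^T\eta_i\|^2,\quad D_i=p_i+q_i,\quad R_i=(\omega(s_i)-1)\|\eta_i\|^2,\quad U=V+\sum_iR_i .$$

**Lemma 3.** Under Assumptions 1 and 2, with admissible event instants, $U$ does not increase at events, and almost everywhere
$$\dot U\le-\beta\sum_i(cD_i+\dot s_iR_i)+cN\mu e^{-\nu t}.\tag{5}$$

*Proof.* An event of agent $i$ resets $R_i\ge0$ to zero and leaves $V$ unchanged. Between events,
$$\dot z_i=Xz_i+Hu_i,\qquad\dot\eta_i=X\eta_i-Hu_i,\qquad\|u_i\|^2\le c^2d_iq_i .\tag{6}$$
Hence $g_i:=\frac d{dt}\|\eta_i\|^2=-2(H^T\eta_i)^Tu_i$ satisfies $|g_i|\le2c\sqrt{p_iq_i}$.

Put $\tilde z_i=z_i+\eta_i$. Balance gives $\sum_iu_i=0$ and $2\sum_i(H^T\tilde z_i)^Tu_i=-c\sum_iq_i$. Thus $\dot V=\sum_i(g_i-cq_i)$, and $\dot U=\sum_i\Theta_i$ with
$$\Theta_i=-cq_i+\omega g_i+\omega'\dot s_i\|\eta_i\|^2 .$$
If $d_i=0$, then $\Theta_i$, $D_i$, and $\dot s_i$ vanish. Otherwise $s_i\ne\delta$ almost everywhere, and two cases remain.

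i) Suppose $s_i<\delta$. Young's inequality gives $\omega g_i\le\theta cq_i+\theta^{-1}\omega^2cp_i$. Since $cp_i\le\dot s_i\|\eta_i\|^2$,
$$\Theta_i\le-(1-\theta)cq_i-(\theta^{-2}-\theta^{-1})\omega^2\dot s_i\|\eta_i\|^2\le-(1-\theta)(cD_i+\dot s_iR_i).$$

ii) Suppose $s_i>\delta$. Then $R_i=0$, and $f_i\le0$ gives $4p_i\le\delta q_i+\mu e^{-\nu t}$. Using $g_i\le c(q_i/2+2p_i)$, we obtain
$$\Theta_i+\beta cD_i\le c\Big[\beta\Big(1+\frac\delta4\Big)-\frac{1-\delta}2\Big]q_i+c\mu e^{-\nu t}\le c\mu e^{-\nu t}.$$

Summing over $i$ proves (5). ∎

The following lemma replaces the convex-hull argument of [12]. The idea is to find a point near which there are few agents and little dissipation at every scale. Few agents imply small degrees, and small degrees keep further agents from entering at the next scale. In the end, no agent and no link can cross that point.

**Lemma 4.** Let the union graph over $J=[t_a,t_b)$ be connected, and let $\tau>0$. Let $y_i:[t_a,t_b]\to\mathbf R$ be absolutely continuous, let $P_i\ge0$ be integrable, and put
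$$m_i(t)=\Big(\frac1\tau\int_{J\cap[t-\tau,t+\tau]}d_iP_i\,ds\Big)^{1/2}.$$
Suppose that for almost every $t\in J$:

- (a) $\sum_{i\in\mathcal C}\dot y_i=0$ for each component $\mathcal C$ of the current graph;
- (b) $\tau^2\dot y_i^2\le d_iP_i$ for all $i$;
- (c) $|y_i-y_j|\le m_i+m_j$ whenever $a_{ij}(t)=1$.

Then $\ell=\max_iy_i(t_b)-\min_iy_i(t_b)$ satisfies
$$\ell^2\le10^8N\mathcal P,\qquad\mathcal P=\frac1\tau\int_J\sum_iP_i\,dt .$$

*Proof.* Rescale time so that $\tau=1$. If $\mathcal P=0$, then (b), (c), and connectivity give $\ell=0$. We may therefore assume $\ell>0$ and $\mathcal P>0$. Define the measures
$$\mathsf m_1(Z)=\#\{i:y_i(t_b)\in Z\},\qquad\mathsf m_2(Z)=\sum_i\int_JP_i\,\mathbf 1_Z(y_i(t))\,dt,$$
and set $\alpha_1=18N/\ell$ and $\alpha_2=18\mathcal P/\ell$.

Each of the two exceptional sets given by Lemma 1 has measure at most $\ell/3$. Some point strictly between the smallest and largest $y_i(t_b)$ avoids both. Translate it to $0$, and write $\mathcal B_\rho=(-\rho,\rho)$. Then
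$$\mathsf m_1(\mathcal B_\rho)\le\alpha_1\rho,\qquad\mathsf m_2(\mathcal B_\rho)\le\alpha_2\rho\qquad\text{for all }\rho>0.\tag{7}$$

Let $\varepsilon=1/160$, and suppose for contradiction that $8\alpha_1\alpha_2\le\varepsilon^2$. Call a radius $\rho$ *good* if, at almost every time, at most $8\alpha_1\rho$ agents lie in $\mathcal B_\rho$ and each of them has degree at most $8\alpha_1\rho$. All $\rho\ge N/(8\alpha_1)$ are good. For good $\rho$, (7) gives
$$\sum_i\int_Jd_iP_i\,\mathbf 1_{\mathcal B_\rho}(y_i)\,dt\le\varepsilon^2\rho^2 .\tag{8}$$

*Step 1: Links near the origin are short.* Let $\rho$ be good and $|y_i(t)|\le\rho/2$. Move forward or backward from $t$ for at most one time unit. By (b), (8), and the Cauchy–Schwarz inequality, $y_i$ moves at most $\varepsilon\rho<\rho/2$ before it leaves $\mathcal B_\rho$. It therefore never leaves, and
$$y_i(s)\in\mathcal B_\rho\ \text{ for }s\in J\cap[t-1,t+1],\qquad m_i(t)\le\varepsilon\rho .\tag{9}$$

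Now suppose that all radii $\ge\rho$ are good. Applying (9) with radius $\max\{\rho,2|y_i(t)|\}$ gives
$$m_i(t)\le\varepsilon\max\{\rho,2|y_i(t)|\}\qquad\text{for all }i,t.\tag{10}$$
If $i$ and $j$ are linked and $|y_i|<\rho/4$, then (c) and (10) give $|y_i-y_j|\le2\varepsilon\rho+2\varepsilon|y_i-y_j|$. Hence
$$|y_i-y_j|<\rho/16 .\tag{11}$$

*Step 2: If all radii $\ge\rho$ are good, then $\rho/16$ is good.* Take a $C^1$ piecewise quadratic function $\psi:\mathbf R\to[0,1]$ that equals $1$ on $\mathcal B_{\rho/8}$, vanishes outside $\mathcal B_{\rho/4}$, and has a derivative with Lipschitz constant $256/\rho^2$. Put
$$\Psi=\sum_i\psi(y_i),\qquad S(t)=\{i:|y_i(t)|<\rho/2\},\qquad M=\sum_{i\in S}m_i .$$
By (c), the values at the two ends of a simple path within $S$ differ by at most $2M$.

Consider a component $\mathcal C$ of the current graph. If all its agents lie in $\mathcal B_{\rho/4}$, fix $i_0\in\mathcal C$. By (a), we may replace $\psi'(y_i)$ by $\psi'(y_i)-\psi'(y_{i_0})$ in the sum $\sum_{\mathcal C}\psi'(y_i)\dot y_i$. Otherwise, each agent of $\mathcal C$ in $\mathcal B_{\rho/4}$ has a simple path to a first agent outside $\mathcal B_{\rho/4}$, at which $\psi'$ vanishes. This path lies in $S$ by (11).

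In both cases the coefficient of $\dot y_i$ is at most $512M/\rho^2$ in absolute value, and it vanishes for $i\notin S$. By (b) and the Cauchy–Schwarz inequality,
$$|\dot\Psi|\le\frac{512M}{\rho^2}\sum_{i\in S}|\dot y_i|\le\frac{512|S|}{\rho^2}\Big(\sum_{i\in S}m_i^2\Big)^{1/2}\Big(\sum_{i\in S}d_iP_i\Big)^{1/2}.$$
Here $|S|\le8\alpha_1\rho$. By (8), $\int_J\sum_Sd_iP_i\le\varepsilon^2\rho^2$. By (9), Fubini's theorem, and (8), $\int_J\sum_Sm_i^2\le2\varepsilon^2\rho^2$. Therefore
$$\int_J|\dot\Psi|\,dt\le4096\sqrt2\,\varepsilon^2\alpha_1\rho\le\alpha_1\rho/4 .$$
Also $\Psi(t_b)\le\alpha_1\rho/4$ by (7). So $\mathcal B_{\rho/8}$ never contains more than $\alpha_1\rho/2=8\alpha_1(\rho/16)$ agents. By (11), every neighbor of an agent in $\mathcal B_{\rho/16}$ lies in $\mathcal B_{\rho/8}$. Thus $\rho/16$ is good.

*Step 3: The origin disconnects the network.* If all radii $\ge\rho_0$ are good, Step 2 applied to each of them shows that all radii $\ge\rho_0/16$ are good. Hence every positive radius is good.

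For $\rho<1/(8\alpha_1)$, the interval $\mathcal B_\rho$ contains no agent at almost every time. By continuity, each $y_i$ keeps a strict sign on $[t_a,t_b]$, and both signs occur. Letting $\rho\to0$ in (10) shows that linked agents satisfy $|y_i-y_j|\le2\varepsilon(|y_i|+|y_j|)$, so they have the same sign. This contradicts connectivity of the union graph.

It follows that $8\alpha_1\alpha_2>\varepsilon^2$, that is, $\ell^2<8\cdot18^2\cdot160^2N\mathcal P\le10^8N\mathcal P$. ∎

We can now state the main result.

**Theorem 1.** Let Assumptions 1 and 2 hold, and apply (2) with admissible event instants. Let $J_0,J_1,\dots$ be disjoint intervals, finitely many in any bounded set, such that $J_k$ is a $\tau_k$-window. There is $\kappa>0$, depending only on $(X,H)$ and $\delta$, such that with
$$\gamma_k=\frac{\kappa\,c\,\tau_k^{2r+1}}{(1+c^2\tau_k^2)N^2},\qquad\Gamma(s,t)=\prod_{k:\,J_k\subset[s,t]}\frac1{1+\gamma_k},$$
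we have, for all $t\ge0$,
$$V(t)\le\Gamma(0,t)V(0)+cN\mu\int_0^t\Gamma(s,t)e^{-\nu s}ds .\tag{12}$$
If $\sum_k\tau_k^{2r+1}=\infty$, then $x_i(t)-e^{At}\bar x(0)\to0$ for every $i$. If the windows cover a half-line, have bounded lengths, and satisfy $\inf_k\tau_k>0$, the convergence is exponential.

*Proof.* Fix a $\tau$-window $J=[t_a,t_b)$, and put
$$\mathcal D=\int_J\sum_i(cD_i+\dot s_iR_i)\,dt,\qquad K=\frac{(1+c^2\tau^2)N^2}{c\tau^{2r+1}} .$$
We first show that $U(t_b)\le CK\mathcal D$.

Suppose $a_{ij}(t)=1$ for some $t\in J$. Choose an interval $I\subset J$ of length $\tau$ that contains $t$ and on which $a_{ij}=1$. By balance, $d_i,d_j\ge1$ on $I$. With $\zeta=z_i-z_j$ and $W=d_iD_i+d_jD_j$, we have on $I$
$$\|H^T\zeta\|^2\le3(q_i+p_i+p_j)\le3W,\qquad\|u_i-u_j\|^2\le2c^2W .$$
Variation of constants in (6) gives, for $s\in I$,
$$\|H^Te^{X(s-t)}\zeta(t)\|^2\le2\|H^T\zeta(s)\|^2+2\|H\|^4\tau\int_I\|u_i-u_j\|^2 .$$
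Integrating over $s\in I$ and using Lemma 2 yields
$$\tau^{2r+1}\|\zeta(t)\|^2\le C(1+c^2\tau^2)\int_I(d_iD_i+d_jD_j)\,ds .\tag{13}$$

For a unit vector $w$, set
$$y_i=w^Te^{-Xt}z_i,\qquad P_i=C\tau^{-2r}(1+c^2\tau^2)D_i .$$
Then $\dot y_i=w^Te^{-Xt}Hu_i$. Condition (a) of Lemma 4 holds because every component of a balanced graph is balanced. For $C$ large enough, (b) follows from (6) and (c) from (13). Since $\sum_i(y_i(t_b)-\bar y(t_b))^2\le N\ell^2$, summing the conclusion of Lemma 4 over an orthonormal basis of vectors $w$ gives
$$V(t_b)\le CK\mathcal D .\tag{14}$$

Next, $R_i$ does not increase at events, and $\dot R_i\le(\omega-1)|g_i|\le CcD_i$ between them. Thus
$$R_i(t_b)\le R_i(t)+Cc\int_JD_i\qquad\text{for all }t\in J.$$
Average this inequality over $J$ with weight $\dot s_i=c\|H\|^2d_i$. Every agent has a link for at least $\tau$ time units, so the total weight is at least $c\|H\|^2\tau$. Hence
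$$\sum_iR_i(t_b)\le C\Big(1+\frac1{c\tau}\Big)\mathcal D\le CK\mathcal D,\tag{15}$$
where we used $K\ge c\tau+1/(c\tau)$.

By (14) and (15), $(\kappa/K)U(t_b)\le\beta\mathcal D$ for a suitable $\kappa$. Integrating (5) over $J$ now gives
$$(1+\kappa/K)\,U(t_b)\le U(t_a)+cN\mu\int_Je^{-\nu s}ds .$$
On any other interval, (5) gives the same inequality with factor $1$. Concatenating these inequalities and using $U(0)=V(0)$ bounds $U(t)$ by the right side of (12). Since $V\le U$, (12) follows.

If $\sum_k\tau_k^{2r+1}=\infty$, then $\sum_k\gamma_k=\infty$, so $\Gamma(s,t)\to0$ for each $s$. Dominated convergence gives $U(t)\to0$. Moreover, (5) and (6) imply
$$\int_t^\infty\sum_i\|u_i\|^2ds\le\frac{cN}\beta\Big(U(t)+\frac{cN\mu}\nu e^{-\nu t}\Big).\tag{16}$$
Thus $Fx_i$ is the state of a Hurwitz system with square-integrable input, and it tends to zero. Together with $V\to0$, this gives $x_i-\bar x\to0$. Since $\sum_iu_i=0$, we have $\bar x(t)=e^{At}\bar x(0)$.

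Under the last hypothesis of the theorem, $\Gamma(s,t)$ decays exponentially in $t-s$. Then $U$ and the tail (16) decay exponentially. Splitting the convolution formula for $Fx_i(t)$ at $t/2$ shows that $Fx_i$ does too. ∎

**Remark 1.** The agents need not know $N$, the windows, or the $\tau_k$. Outside the windows, the graph only has to be balanced. Under the hypotheses of [1, Theorem 1], the last assertion applies and gives exponential consensus. The numerical value of $\kappa$ obtained above is very conservative.

We say that the links have *minimum up-time* $\tau>0$ if every maximal interval on which some $a_{ij}$ equals $1$ has length at least $\tau$. Let $\mathcal G_\infty$ be the graph of the links that are active at arbitrarily large times.

**Corollary 1.** Let Assumptions 1 and 2 hold, let the links have a minimum up-time, and apply (2) with admissible event instants. Consensus is reached from every initial time and state if and only if $\mathcal G_\infty$ is connected. If the union graph is connected over every interval of some fixed length, the convergence is exponential.

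*Proof.* We may take the up-time $\tau\le1$. In an open interval of length $\tau$, each link switches at most twice. The interval therefore contains a point at distance at least $\tau'=\tau/(4N^2)$ from all switching instants.

If $\mathcal G_\infty$ is connected, choose an increasing sequence of such points, at least $\tau$ apart, with a connected union graph between consecutive ones. They delimit $\tau'$-windows, and Theorem 1 applies. Under the additional hypothesis, the points can be chosen with bounded gaps.

If $\mathcal G_\infty$ is disconnected, only its links are active after some time $t_*$. From then on, the average of $e^{-Xt}z_i$ over each component of $\mathcal G_\infty$ is constant. Starting at $t_*$ with different averages prevents consensus. ∎

We turn to the event instants. Under (4), a switch can force a broadcast arbitrarily soon after the previous one. On undirected graphs this can be avoided with the standard device of a waiting time, provided that new links are put to use slightly later.

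Let $\hat a_{ij}(t)=1$ if the link $\{i,j\}$ is present and both ends have broadcast since it last appeared, and let $\hat a_{ij}(t)=0$ otherwise. Both ends know $\hat a_{ij}$ without further messages. Use $\hat a_{ij}$ in place of $a_{ij}$ in (2), (3), and the degrees, and set
$$t_{k+1}^i=\inf\{t\ge t_k^i+h_i:\ f_i(t)>0\text{ or a link of }i\text{ has appeared during }(t_k^i,t]\}.\tag{17}$$

**Theorem 2.** Let Assumptions 1 and 2 hold.

i) For $\mu>0$, rule (4) exhibits no Zeno behavior, and its event instants are admissible.

ii) Suppose the graph is undirected, the links have minimum up-time $\tau$, and agent $i$ never has more than $\bar d_i\ge1$ neighbors. Let $\mu\ge0$ and
$$0<h_i\le\min\Big\{\frac\tau2,\ \frac{\delta}{c\|H\|^2\bar d_i}\Big\}.$$
Under (17), any two broadcasts of agent $i$ are at least $h_i$ apart, and the conclusions of Corollary 1 hold.

*Proof.* i) Between events we have $f_i<0$, so it suffices to exclude accumulation. Suppose the events first accumulate at $T<\infty$. The proof of Lemma 3 applies on $[0,T)$ and gives $u_i\in L^2(0,T)$. Since $\dot e_i=Ae_i-Bu_i$, there is a constant $L$ with $\|e_i(t)\|^2\le L(t-t_k^i)$ on each inter-event interval before $T$.

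An event not caused by a switch requires $4N\|G\|^2\|e_i\|^2\ge\mu e^{-\nu T}$. It therefore follows the previous event of that agent by at least a fixed positive time. There are only finitely many switches before $T$, so the events cannot accumulate.

ii) The separation is built into (17). Both ends of a new link broadcast within $\tau/2$ of its appearance. Thus $\hat a$ is undirected, has minimum up-time $\tau/2$, and has the same recurring links as $a$. If $a$ has a connected union over every interval of length $T$, then $\hat a$ has one over every interval of length $T+\tau$.

During the waiting time, $s_i\le c\|H\|^2\bar d_ih_i\le\delta$. After it, $f_i\le0$ until the next event. The instants are therefore admissible for $\hat a$. All the preceding arguments concern a single trajectory, so they apply even though $\hat a$ depends on the events. ∎

**Remark 2.** The clock threshold $\delta$ in Definition 2 may be any number below $1$, but it cannot be replaced by $1$. Two linked agents with $A=0$ and $B=E=1$ that broadcast together with period $1/c$ exchange their states forever.

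## III. Sharpness of the Consensus Conditions

### A. Problem Formulation

Fix the agent model and the protocol parameters, and let $\tau_k=\tau$. By (12), if $V(0)\ge10cN\mu/\nu$, then $V$ falls below $V(0)/4$ within $O(N^2\tau^{-2r-1})$ windows. We ask whether this count, or the series condition of Theorem 1, can be improved for some agent model or some admissible triggering rule.

### B. Worst-Case Switching Topologies

**Theorem 3.** Let Assumption 1 hold, with $A$ not Hurwitz. There is $\kappa'>0$, depending only on $(X,H)$ and $\delta$, with the following property. For every $N\ge2$ and every sequence $\tau_k\in(0,1]$, there are an undirected switching graph with consecutive $\tau_k$-windows $[\bar t_k,\bar t_{k+1})$, $\bar t_0=0$, and initial states with arbitrarily large $V(0)$, such that under (2), for all admissible event instants,
$$\frac c{N^2}\sum_{k<m}\tau_k^{2r+1}\le\kappa'\quad\Longrightarrow\quad V(t)\ge\frac{V(0)}4\ \text{ on }[0,\bar t_m].$$

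*Proof.* By the minimality of $r$ and the skew-symmetry of $X$, there is a unit vector $w$ with $H^TX^jw=0$ for $0\le j<r$. Taylor's formula gives $\|H^Te^{Xs}w\|\le Cs^r$ for $s\ge0$.

The matrices $e^{Xt}$ lie in the compact orthogonal group, so they return arbitrarily close to the identity at arbitrarily large times. Choose $\bar t_{k+1}\ge\bar t_k+2$ so that $\|e^{X\bar t_k}-I\|\le\tau_k^r$ for every $k$. Let the graph be the path $1,2,\dots,N$ on $[\bar t_k,\bar t_k+\tau_k)$, and let it be empty at all other times. During the $k$th activation, $\|H^Te^{Xt}w\|\le C\tau_k^r$.

Put $z_i^*(t)=\Lambda\big(i-\frac{N+1}2\big)e^{Xt}w$, and choose initial states with $z_i(0)=z_i^*(0)$. Then $V(0)=\Lambda^2N(N^2-1)/12$. Take any $\Lambda>0$ for which $V(0)\ge cN\mu/\nu$.

The function $\Xi=\sum_iz_i^{*T}z_i$ satisfies $\Xi(0)=V(0)$ and $\Xi(t)\le\sqrt{V(0)V(t)}$. Since the graph is undirected,
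$$\dot\Xi=-\frac c2\sum_{i,j}a_{ij}\big[H^T(z_i^*-z_j^*)\big]^TH^T(\tilde z_i-\tilde z_j).$$
Lemma 3 gives $c\int_0^\infty\sum_iq_i\le2V(0)/\beta$. The construction gives
$$\int_0^{\bar t_m}\sum_{i,j}a_{ij}\|H^T(z_i^*-z_j^*)\|^2dt\le C(N-1)\Lambda^2\sum_{k<m}\tau_k^{2r+1}\le\frac{CV(0)}{N^2}\sum_{k<m}\tau_k^{2r+1}.$$
By the Cauchy–Schwarz inequality, $|\Xi(t)-V(0)|\le C\sqrt{\kappa'}\,V(0)$ on $[0,\bar t_m]$. For small $\kappa'$, this gives $\Xi(t)\ge V(0)/2$, and hence $V(t)\ge V(0)/4$. ∎

**Remark 3.** For a fixed agent model and fixed protocol parameters, the worst-case number of $\tau$-windows needed to reduce a large $V$ by a factor of four is therefore
$$\Theta\big(N^2\tau^{-2r-1}\big).$$
This holds over undirected graphs and over balanced digraphs alike. The series condition is also exact as a condition on the tail of $(\tau_k)$. If the series converges, delete finitely many terms and apply Theorem 3 for every $m$. The resulting network never reaches consensus.

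## IV. Examples

Both examples use the harmonic oscillators of [1, Example 1],
$$A=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},$$
under the original protocol (2)–(4) with $\mu>0$. Here $E=I$ and $r=1$.

**Example 1.** Let $\tau_k=(k+k_0)^{-\alpha}$ with $k_0\ge1$. For $0\le\alpha\le1/3$, Theorem 1 gives consensus however fast the window lengths grow. For $1/3<\alpha\le1$ and large $k_0$, Theorem 3 gives a path network that fails to reach consensus, although each of its links is active for infinite total time. For single integrators $r=0$, and every $\alpha\in[0,1]$ suffices.

**Example 2.** The minimum up-time in Corollary 1 cannot be required only of a connected spanning subgraph. We show that adding one flickering link can destroy consensus.

Let $N=3$ and $y_i=e^{-At}x_i$. The vector $b(t)=e^{-At}B$ has unit length and rotates at unit speed. Suppose $\zeta=y_2-y_3\ne0$. Activate the link $\{2,3\}$ alone for a short time $\tau$. Time this pulse so that, in the positively oriented frame with first axis along $\zeta$, we have $b=(-\sin\varphi,\cos\varphi)^T$ with $\varphi$ running from $\tau$ to $2\tau$.

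Both agents broadcast at the start of the pulse. Until their next event,
$$\|e_i\|\le2c\tau\|\zeta\|\sin\tau,\qquad q_i\ge\|\zeta\|^2\sin^2\tau .$$
So for small $\tau$ no event occurs inside the pulse. Identifying $\mathbf R^2$ with $\mathbf C$, the pulse preserves $y_2+y_3$ and multiplies $\zeta$ by
$$\lambda(\tau)=1-2c\int_\tau^{2\tau}\sin^2\varphi\,d\varphi+2c\,\mathrm i\int_\tau^{2\tau}\sin\varphi\cos\varphi\,d\varphi .$$
Here $\arg\lambda=3c\tau^2+O(\tau^4)$ and $|\lambda|=1+O(\tau^3)$. For each large integer $M$, continuity provides $\tau=O(M^{-1/2})$ with $\arg\lambda=\pi/M$. A train of $M$ such pulses exchanges $y_2$ and $y_3$ up to an error $O(M^{-1/2})\|y\|$. This is trivially true also when $\zeta=0$.

Start from $y=(0,0,v)$. Round $k\ge0$ consists of four phases, separated by periods with no links:

1. the link $\{1,2\}$ for one time unit;
2. a train of $M_k=(k+k_0)^4$ pulses;
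3. the link $\{1,3\}$ for one time unit;
4. another train of $M_k$ pulses.

Let $y^*$ start at $(0,0,v)$ and exchange its last two entries after each train. In phases 1 and 3, both linked agents have reference value $0$, and all sampling errors start at zero. So $\|y-y^*\|^2$ changes by the same amount as $V$. By Lemma 3, this is at most $3c\mu\int e^{-\nu t}dt$ over the phase. The same lemma gives $\|y\|^2\le\|v\|^2+3c\mu/\nu$ at all times. Each train increases $\|y-y^*\|$ by at most $O(M_k^{-1/2})\|y\|$. At the end of every round, therefore,
$$\|y-y^*\|\le\sqrt{3c\mu/\nu}+O(1/k_0)\sqrt{\|v\|^2+3c\mu/\nu}\le\|v\|/4,$$
provided $k_0$ and $\|v\|$ are large.

Hence $\|x_3-x_1\|\ge\|v\|/2$ at arbitrarily large times. If the link $\{2,3\}$ is deleted from this schedule, Corollary 1 gives consensus.

## V. Conclusion

For stabilizable, neutrally stable agents on balanced digraphs, the event-triggered protocol of [1] needs no bound on the time taken to achieve joint connectivity. For a fixed gain, its worst-case progress per window is of order $\tau^{2r+1}/N^2$. Under a minimum link up-time, connectivity of the recurring links is necessary and sufficient for consensus from all initial times and states. On undirected graphs with known bounds on up-times and local degrees, the same condition suffices with a uniform minimum time between broadcasts. Whether the rate persists under transmission delays remains open.
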